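# Céa's Lemma and Locking for Finite Element Discretizations of Control Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the finite element solution of a control constrained optimal control problem is as accurate as its discrete spaces permit. The answer depends on the geometry of the convex set $\mathcal C$ in which the control takes its values.

If $\mathcal C$ is a polyhedron and the linear state equation is discretized in an inf-sup stable way, then Céa's lemma holds for discontinuous controls of any degree and for continuous piecewise linear controls. No assumption on the active set or the mesh-size is needed. As a consequence, an adaptive method with residual estimators and a suitable marking rule is instance optimal up to data oscillation.

If $\partial\mathcal C$ contains a smooth curved piece, then discontinuous controls of degree $k\ge1$ lock. A model problem has smooth solutions that can be approximated with order $k+1$, while no sequence of bisection meshes gives discrete solutions of order above $k$. If the piece has positive Gauss curvature, there are smooth solutions for which the best order is exactly $\lfloor 2k/3\rfloor+1$. Among semialgebraic convex sets with interior points, Céa's lemma for this model problem therefore characterizes the polyhedra.

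## 1. Introduction

For linear elliptic equations, the efficiency of adaptive finite element methods (AFEM) rests on two facts. The Galerkin solution is a near-best approximation on every mesh, and the adaptive loop finds near-best meshes. For the latter see [2, 25, 7, 5, 9], and for recent progress [13, 14, 10, 22].

Much less is known for optimal control problems with discretized and constrained controls. Kohls, Kreuzer, Rösch, and Siebert [20] proved that AFEM converges for controls with values in an arbitrary closed convex set $\mathcal C\subset\mathbb R^m$, discretized by discontinuous polynomials of arbitrary degree. Their theorem needs neither a fine initial mesh nor assumptions on the active set, but it provides no rate. The error reduction in [15] requires non-degeneracy assumptions. The optimal rates in [18] require a fine initial mesh and concern the variational discretization of Hinze [19].

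Already the first of the two facts is in question. The classical analysis of Falk [11, 12] bounds the squared error by the squared best error plus a term that is only linear in the approximation error of the control. This term has to be estimated separately; see [6], and see [23] for the order $h^{3/2}$ under structural assumptions. Gaspoz, Kreuzer, Veeser, and Wollner [16] proved quasi-best approximation for the variational discretization and extended it, separately, to discretized controls and to constrained controls. To our knowledge, it has been open whether quasi-best approximation survives when both are present.

We show that it survives for every polyhedron $\mathcal C$, and that curvature of $\partial\mathcal C$ destroys it for discontinuous controls of every positive degree. For polyhedra, our argument also gives discrete reliability of the estimator of [21, 20]. This leads to an instance optimal AFEM, also for continuous piecewise linear controls, which are not covered by [20]. For curved sets, the loss is a loss of convergence order that no marking strategy can repair. For example, under a bound on the Euclidean norm of the control, discontinuous linear controls are typically only first order accurate.

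Section 2 contains the setting and the results. Section 3 reduces the error analysis to the study of a projection. Polyhedral sets are treated in Section 4 and curved sets in Section 5. Section 6 discusses concrete state equations.

## 2. Statement of the Main Results

Let $\Omega\subset\mathbb R^d$ be a bounded polyhedral Lipschitz domain. Let $\mathcal G_0$ be a conforming triangulation of $\Omega$ that satisfies the matching condition of [26], and let $\mathbb G$ be the shape regular family of its conforming bisection refinements. We write $\mathcal G\le\mathcal G'$ if $\mathcal G'$ refines $\mathcal G$.

The control domain $\Gamma$ is a union of elements of $\mathcal G_0$, or a union of boundary faces. Its dimension is $n\ge1$. Each $\mathcal G\in\mathbb G$ induces a triangulation $\mathcal G^\Gamma$ of $\Gamma$. For a closed convex set $\emptyset\ne\mathcal C\subset\mathbb R^m$ we put
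$$\mathbb U=L^2(\Gamma;\mathbb R^m),\qquad \mathbb U^{\rm ad}=\{u\in\mathbb U: u\in\mathcal C\text{ a.e.}\}.$$

The state space $\mathbb Y$ is a Hilbert space with a bounded linear map $\mathbb Y\to\mathbb U$, such as a restriction or a trace. We suppress this map and its adjoint in the notation. We consider
$$\min_{(u,y)\in\mathbb U^{\rm ad}\times\mathbb Y}\ \psi(y)+\frac\alpha2\|u\|_{\mathbb U}^2\quad\text{subject to}\quad \mathcal B[y,v]=\langle f+u,v\rangle\quad\forall v\in\mathbb Y. \tag{2.1}$$
Here $\alpha>0$, $f\in\mathbb Y^*$, and $\psi$ is convex with Lipschitz continuous derivative. The bounded bilinear form $\mathcal B$ induces an isomorphism $\mathbb Y\to\mathbb Y^*$.

The discrete state spaces $\mathbb Y(\mathcal G)\subset\mathbb Y$ are finite dimensional and nested, and $\mathcal B$ is uniformly inf-sup stable on them. Their images in $\mathbb U$ consist of piecewise polynomials of degree at most $q$ over $\mathcal G^\Gamma$. The discrete control space $\mathbb U(\mathcal G)$ consists of either

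- all discontinuous piecewise polynomials of degree at most $k\ge0$ over $\mathcal G^\Gamma$, or
- all continuous piecewise linear functions over $\mathcal G^\Gamma$.

As in [20], the discrete problem is (2.1) with $\mathbb Y$ replaced by $\mathbb Y(\mathcal G)$ and $\mathbb U^{\rm ad}$ replaced by
$$\mathbb U^{\rm ad}(\mathcal G)=\mathbb U^{\rm ad}\cap\mathbb U(\mathcal G).$$
For linear controls this amounts to constraints at the vertices. For higher degrees, constraints at the Lagrange nodes alone would not even guarantee convergence [28].

Let $\hat w=(\hat u,\hat y,\hat p)$ and $\hat w_{\mathcal G}=(\hat U_{\mathcal G},\hat Y_{\mathcal G},\hat P_{\mathcal G})$ be the exact and discrete triplets of control, state and adjoint state. With $\mathbb W=\mathbb U\times\mathbb Y\times\mathbb Y$ we set
$$\operatorname{err}(\mathcal G)=\|\hat w-\hat w_{\mathcal G}\|_{\mathbb W},\qquad \operatorname{best}(\mathcal G)=\operatorname{dist}_{\mathbb W}\big(\hat w,\ \mathbb U^{\rm ad}(\mathcal G)\times\mathbb Y(\mathcal G)\times\mathbb Y(\mathcal G)\big).$$
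Constants hidden in $\lesssim$ and $\simeq$ never depend on the mesh $\mathcal G\in\mathbb G$.

**Polyhedral constraints.** A polyhedron is a possibly unbounded set
$$\mathcal C=\{z\in\mathbb R^m:\ \nu_i\cdot z\le b_i,\ i\in J\},\qquad \#J<\infty. \tag{2.2}$$

**Theorem 2.1 (Céa's lemma).** *If $\mathcal C$ is a polyhedron, then*
$$\operatorname{err}(\mathcal G)\lesssim\operatorname{best}(\mathcal G)\qquad\text{for all }\mathcal G\in\mathbb G.$$
*The constant depends only on $\alpha$, the continuity and stability constants above, $\mathcal G_0$, the polynomial degrees, and the normals $\nu_i$. In particular, it is independent of $f$ and of the bounds $b_i$.*

The adaptive method needs estimators for the two linear equations. Let $S,S^*:\mathbb Y^*\to\mathbb Y$ be the solution operators of the state and adjoint equations, and let $S_{\mathcal G},S_{\mathcal G}^*$ be their Galerkin counterparts. For $\mathcal G\le\mathcal G'$, let $\mathcal R(\mathcal G,\mathcal G')$ be the set of elements of $\mathcal G$ that touch an element of $\mathcal G\setminus\mathcal G'$. Indicators are extended to sets of elements by summing squares.

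**Assumption 2.2 (Estimators for the linear problems).** There are indicators $\eta_{\mathcal G}(w;E)\ge0$, defined for $E\in\mathcal G$ and $w\in\mathbb U\times\mathbb Y(\mathcal G)^2$, with the following properties for all $\mathcal G\le\mathcal G'$.

1. For all $\mathcal S\subset\mathcal G$ we have $|\eta_{\mathcal G}(w;\mathcal S)-\eta_{\mathcal G}(w';\mathcal S)|\lesssim\|w-w'\|_{\mathbb W}$.
2. We have $\eta_{\mathcal G'}(w;E)=\eta_{\mathcal G}(w;E)$ for $E\in\mathcal G\cap\mathcal G'$, and $\eta_{\mathcal G'}(w;\mathcal G')\lesssim\eta_{\mathcal G}(w;\mathcal G)$.
3. For $(U,Y,P)=\hat w_{\mathcal G}$,
$$\|Y-S_{\mathcal G'}(U+f)\|_{\mathbb Y}+\|P-S^*_{\mathcal G'}\psi'(Y)\|_{\mathbb Y}\lesssim\eta_{\mathcal G}(\hat w_{\mathcal G};\mathcal R(\mathcal G,\mathcal G')).$$
4. Let $\rho$ be the left-hand side of (3) with $S,S^*$ in place of $S_{\mathcal G'},S^*_{\mathcal G'}$. Then $\rho\lesssim\eta_{\mathcal G}(\hat w_{\mathcal G};\mathcal G)\lesssim\rho+\operatorname{osc}(\mathcal G)$, where $\operatorname{osc}(\mathcal G)$ depends only on $\mathcal G$ and the data.

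Residual estimators have these properties; see Section 6. Denote by $\Pi p$ and $\Pi_{\mathcal G}p$ the projections in $\mathbb U$ of $-p/\alpha$ onto $\mathbb U^{\rm ad}$ and $\mathbb U^{\rm ad}(\mathcal G)$. Following [21, 20], we use
$$\mathcal E(\mathcal G;E)^2=\eta_{\mathcal G}(\hat w_{\mathcal G};E)^2+\sum_{T\in\mathcal G^\Gamma,\ T\subset E}\|\hat U_{\mathcal G}-\Pi\hat P_{\mathcal G}\|^2_{L^2(T)},\qquad \mathcal E(\mathcal G)=\mathcal E(\mathcal G;\mathcal G).$$

The control term carries no power of the mesh-size and need not decrease under bisection. We therefore use a maximum strategy that accumulates indicators. Given $\theta\in(0,1]$, the loop SOLVE → ESTIMATE → MARK → REFINE marks
$$\mathcal M_\ell=\Big\{E\in\mathcal G_\ell:\ \sum_{j\le\ell,\ E\in\mathcal G_j}\frac{\mathcal E(\mathcal G_j;E)^2}{\max_{E'\in\mathcal G_j}\mathcal E(\mathcal G_j;E')^2}\ge\theta\Big\}. \tag{2.3}$$
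The next mesh $\mathcal G_{\ell+1}$ is the smallest conforming refinement in which all marked elements are bisected. The discrete problems are solved exactly, and the loop stops if $\mathcal E(\mathcal G_\ell)=0$.

Rule (2.3) always marks a largest indicator, as required in [20]. It is modelled on the history dependent indicators of tree approximation [3, 1], and we claim no novelty for it. The new ingredient of the next result is the discrete reliability of the control term.

**Theorem 2.3 (Instance optimality).** *Let $\mathcal C$ be a polyhedron and suppose Assumption 2.2. Then there is $c>0$ such that*
$$\operatorname{err}(\mathcal G_\ell)\lesssim\mathcal E(\mathcal G_\ell)\lesssim\operatorname{best}(\mathcal G)+\operatorname{osc}(\mathcal G)$$
*for all $\ell$ and all $\mathcal G\in\mathbb G$ with $\#\mathcal G-\#\mathcal G_0\le c\,(\#\mathcal G_\ell-\#\mathcal G_0)$.*

**Curved constraints.** In the rest of this section, $\mathcal C$ has interior points and the controls are discontinuous. We call $z\in\partial\mathcal C$ *curved* if $\partial\mathcal C$ is a $C^\infty$ hypersurface near $z$ and its second fundamental form $\mathrm{II}_z$ is nonzero. We call $z$ *elliptic* if $\mathrm{II}_z$ is moreover definite.

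**Theorem 2.4 (Locking of linear controls).** *Let $k=1$. Let $x_*$ be an interior point of a flat part of $\Gamma$, near which $\hat p|_\Gamma$ is smooth. Suppose that $-\hat p(x_*)/\alpha\notin\mathcal C$, that $z=\hat u(x_*)$ is curved, and that*
$$\mathrm{II}_z\big(\partial_\xi\hat u(x_*),\partial_\xi\hat u(x_*)\big)\ne0$$
*for some direction $\xi$. Then*
$$\|\hat u-\hat U_{\mathcal G}\|_{\mathbb U}+\|\hat p-\hat P_{\mathcal G}\|_{\mathbb U}\gtrsim(\#\mathcal G^\Gamma)^{-1/n}\qquad\text{for all }\mathcal G\in\mathbb G.$$

For a Euclidean ball, the condition on $\mathrm{II}_z$ just says that $\nabla\hat u(x_*)\neq0$.

For general degrees we use the model problem $\Gamma=\Omega$, $\mathbb Y=H^1(\Omega;\mathbb R^m)$,
$$\mathcal B[y,v]=\int_\Omega\nabla y:\nabla v+y\cdot v,\qquad\psi(y)=\frac12\|y-y_d\|^2_{L^2(\Omega)}+\int_{\partial\Omega}g_b\cdot y, \tag{2.4}$$
with square integrable data $f,y_d,g_b$. The state is discretized by Lagrange elements of degree $q\ge k+1$. Let $\operatorname{err}_N$ and $\operatorname{best}_N$ be the minima of $\operatorname{err}(\mathcal G)$ and $\operatorname{best}(\mathcal G)$ over all $\mathcal G\in\mathbb G$ with $\#\mathcal G\le N$.

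**Theorem 2.5 (Locking for all degrees).** *Consider (2.4) with $k\ge1$.*

1. *If $\mathcal C$ has a curved point, there are data with $\hat u,\hat y,\hat p\in C^\infty(\bar\Omega;\mathbb R^m)$ and*
$$\operatorname{best}_N\lesssim N^{-(k+1)/d},\qquad\operatorname{err}_N\gtrsim N^{-k/d}.$$
2. *If $\mathcal C$ has an elliptic point, these data can be chosen such that*
$$\operatorname{err}_N\simeq N^{-r/d},\qquad r=\lfloor 2k/3\rfloor+1.$$

For $k=1,\dots,7$ the order $r$ is $1,2,3,3,4,5,5$, whereas the approximation order is $2,\dots,8$.

**Corollary 2.6 (Dichotomy).** *Consider (2.4) with $k\ge1$, and let $\mathcal C$ be semialgebraic with interior points. The following are equivalent.*

1. *$\mathcal C$ is a polyhedron.*
2. *$\operatorname{err}(\mathcal G)\lesssim\operatorname{best}(\mathcal G)$, uniformly in the mesh and the data.*
3. *For each choice of data, $\operatorname{err}_N=O(\operatorname{best}_N)$ as $N\to\infty$.*

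## 3. Reduction to a Projection

The exact and discrete solutions are characterized by the optimality systems
$$\hat u=\Pi\hat p,\qquad \hat y=S(\hat u+f),\qquad\hat p=S^*\psi'(\hat y),$$
$$\hat U_{\mathcal G}=\Pi_{\mathcal G}\hat P_{\mathcal G},\qquad \hat Y_{\mathcal G}=S_{\mathcal G}(\hat U_{\mathcal G}+f),\qquad\hat P_{\mathcal G}=S_{\mathcal G}^*\psi'(\hat Y_{\mathcal G}).$$
We need the error equivalence of [21, Theorem 2.2] for both systems, so we recall its proof. Sharper constants can be found in [17].

**Proposition 3.1 (Error and residual).** *For all $w=(u,y,p)\in\mathbb W$,*
$$\|w-\hat w_{\mathcal G}\|_{\mathbb W}\simeq\|u-\Pi_{\mathcal G}p\|_{\mathbb U}+\|y-S_{\mathcal G}(u+f)\|_{\mathbb Y}+\|p-S_{\mathcal G}^*\psi'(y)\|_{\mathbb Y}.$$
*The same holds with all indices $\mathcal G$ removed.*

*Proof.* The right-hand side $\rho$ is Lipschitz continuous in $w$ and vanishes at $\hat w_{\mathcal G}$. This gives "$\gtrsim$".

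The map $P(v)=S_{\mathcal G}^*\psi'(S_{\mathcal G}(v+f))$ is Lipschitz continuous, and it is monotone on $\mathbb U$ because $\psi$ is convex. For $v=\Pi_{\mathcal G}p$ we have $\|p-P(v)\|_{\mathbb Y}\lesssim\rho$. Adding the variational inequalities for $v$ and $\hat U_{\mathcal G}$ gives
$$\alpha\|v-\hat U_{\mathcal G}\|_{\mathbb U}^2\le\langle p-P(\hat U_{\mathcal G}),\hat U_{\mathcal G}-v\rangle\le\langle p-P(v),\hat U_{\mathcal G}-v\rangle.$$
Hence $\|u-\hat U_{\mathcal G}\|_{\mathbb U}\lesssim\rho$. The bounds for $y$ and $p$ follow from the stability of $S_{\mathcal G}$ and $S_{\mathcal G}^*$. The continuous case is identical. □

We insert $w=\hat w$ and use the quasi-optimality of $S_{\mathcal G}$ and $S_{\mathcal G}^*$. For every convex $\mathcal C$, this yields
$$\operatorname{err}(\mathcal G)\simeq\|\Pi\hat p-\Pi_{\mathcal G}\hat p\|_{\mathbb U}+\operatorname{dist}(\hat y,\mathbb Y(\mathcal G))+\operatorname{dist}(\hat p,\mathbb Y(\mathcal G)). \tag{3.1}$$
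Since projections are nonexpansive, we also have
$$\|\Pi\hat p-\Pi_{\mathcal G}\hat p\|_{\mathbb U}\le\|\hat u-\hat U_{\mathcal G}\|_{\mathbb U}+\alpha^{-1}\|\hat p-\hat P_{\mathcal G}\|_{\mathbb U}. \tag{3.2}$$

It remains to compare two projections of the same function, which may lie far outside both convex sets. Let $\pi$ be the Euclidean projection onto $\mathcal C$. For an $n$-simplex $T$, let $\operatorname{av}_T$ denote the mean value over $T$, and let $\pi_T$ be the $L^2(T)$-projection onto
$$K_T=\{V\in\mathbb P_k^m:\ V(T)\subset\mathcal C\}.$$
The function $U=\pi_Tg\in K_T$ is characterized by
$$\int_T(g-U)\cdot(V-U)\le0\qquad\forall V\in K_T. \tag{3.3}$$
For discontinuous controls we have $(\Pi_{\mathcal G}p)|_T=\pi_T(-p/\alpha)$.

## 4. Geometry 1: Flat Faces Give Optimality

In this section $\mathcal C$ is given by (2.2), and $s_i(z)=b_i-\nu_i\cdot z$ is the slack of the $i$-th constraint. For $I\subset J$, let $R_I$ be the orthogonal projection onto $\operatorname{span}\{\nu_i:i\in I\}$, and let $L_I$ be its kernel. Then
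$$|R_Iz|\lesssim\max_{i\in I}|\nu_i\cdot z|. \tag{4.1}$$

**The projection on one element.** We shall argue with sequences along which $T$ and the normals are fixed, while the polynomials and the bounds $b_i$ vary. The sequence index is suppressed, the symbols $O(\cdot)$ and $o(\cdot)$ refer to it, and $\|\cdot\|_\infty$ is the maximum norm on $T$.

The first lemma repairs a bounded violation of the constraints by a bounded polynomial correction, even if the slacks grow at very different speeds.

**Lemma 4.1 (Restoring feasibility).** *Let $I\subset J$, let $Z\in\mathbb P_k^m$ be a sequence, and put $A_i=\|s_i(Z)\|_\infty$. Suppose that $s_i(Z)\ge0$ on $T$ for $i\in I$. For $i\notin I$ suppose that*
$$s_i(Z)\ge-O(1)\text{ on }T,\qquad A_i\to\infty,\qquad A_l/A_i\to0\quad\forall l\in I.$$
*Then, along a subsequence, there are bounded $Q\in\mathbb P_k^m$ with values in $L_I$ such that $Z+Q\in K_T$.*

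*Proof.* We use induction on $\#(J\setminus I)$. If $I=J$, take $Q=0$.

Otherwise let $A=\min_{i\notin I}A_i$. After passing to a subsequence, each ratio $A_i/A$ is bounded or tends to infinity. The set $I'$ of indices with bounded ratio strictly contains $I$. With $\bar Z=\operatorname{av}_TZ$, define
$$X=A^{-1}(R_{I'}-R_I)(Z-\bar Z).$$
This polynomial has values in $L_I$. Since $|\nu_i\cdot(Z-\bar Z)|\le2A_i$, estimate (4.1) shows that $X$ is bounded and that $R_I(Z-\bar Z)=o(A)$. For $i\in I'\setminus I$ and fixed $\tau>0$ we therefore have
$$s_i(Z-\tau X)=\Big(1-\frac\tau A\Big)s_i(Z)+\frac\tau A\,s_i(\bar Z)+o(1).$$

The polynomial $s_i(Z)$ is bounded from below and has norm at least $A\to\infty$. By equivalence of norms, its mean satisfies $s_i(\bar Z)\gtrsim A$ eventually. For a sufficiently large fixed $\tau$ we thus obtain $s_i(Z-\tau X)\ge0$ eventually.

The slacks with $i\in I$ are unchanged, and the others change by $O(1)$. So $Z-\tau X$ satisfies the hypotheses with $I'$ in place of $I$. The induction hypothesis and $L_{I'}\subset L_I$ complete the proof. □

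**Proposition 4.2 (Local Céa lemma).** *There is a constant $\Lambda$, depending only on $n$, $k$, $q$ and the normals, such that*
$$\|\pi_Tg-V\|_{L^\infty(T)}\le\Lambda\operatorname{av}_T|\pi g-V|$$
*for all simplices $T$, all $g\in\mathbb P_q^m$, and all $V\in K_T$.*

*Proof.* By affine invariance we may fix $T$ with $|T|=1$. Write $u=\pi g$, $U=\pi_Tg$ and $W=U-V$. Both projections commute with a simultaneous scaling of $g$ and the $b_i$. If the claim is false, there is thus a sequence with
$$\int_T|u-V|\le1,\qquad e:=\|W\|_\infty\to\infty.$$
We pass to subsequences without further mention. Each of the norms $\|s_i(V)\|_\infty$ and $\|s_i(U)\|_\infty$ is then bounded or tends to infinity. Let
$$I=\{i\in J: s_i(V)\text{ is bounded}\},\qquad I_0=\{i\in I: s_i(U)\text{ is bounded}\}.$$

*Step 1: A test function.* Since $\nu_i\cdot W=s_i(V)-s_i(U)$, we have $R_{I_0}W=O(1)$. Put $Z=U-\frac12(W-R_{I_0}W)$. Then
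$$s_i(Z)=s_i(U)\quad(i\in I_0),\qquad s_i(Z)=\tfrac12\big(s_i(U)+s_i(V)\big)+O(1)\quad(i\notin I_0).$$
Lemma 4.1, applied with the index set $I_0$, provides a correction $Q$. The polynomial $W'=W-R_{I_0}W-2Q$ has values in $L_{I_0}$. It satisfies $W'=W+O(1)$ and $U-\frac12W'\in K_T$. With $\mu=g-V$, inequality (3.3) gives
$$\int_T\mu\cdot W'\ge\int_TW\cdot W'\gtrsim e^2. \tag{4.2}$$
We shall show that the left-hand side is at most $O(e)$.

*Step 2: Sign of the multiplier.* Consider the fixed cone
$$\mathcal T=\{t\in L_{I_0}:\ \nu_i\cdot t\le0\ \ \forall i\in I\setminus I_0\}.$$
For $i\notin I$, the functions $s_i(u)/\|s_i(V)\|_\infty$ converge in $L^1(T)$ to a nonzero nonnegative polynomial. This limit is positive almost everywhere, so the measure of $\{s_i(u)=0\}$ tends to zero.

Outside these sets, $g-u$ is a nonnegative combination of the $\nu_i$ with $i\in I$. There we have $\mu\cdot t\le(u-V)\cdot t$ for every $t\in\mathcal T$, and the right-hand side is bounded in $L^1(T)$. Consequently,
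$$t\in\mathcal T,\quad \|\mu\cdot t\|_\infty\to\infty\quad\Longrightarrow\quad\text{every limit of }\frac{\mu\cdot t}{\|\mu\cdot t\|_\infty}\text{ is }\le0\text{ on }T. \tag{4.3}$$

Fix finitely many vectors $t_j$ that generate the convex cone $\mathcal T$, and put $\mu_j=\mu\cdot t_j$. Each of these polynomials is bounded or has norm tending to infinity. In the second case we call $j$ *large*, and we may assume $\mu_j/\|\mu_j\|_\infty\to\mu_j^\infty$. By (4.3), $\mu_j^\infty<0$ almost everywhere.

For large $j$ we have $-t_j\notin\mathcal T$, again by (4.3). Hence $\nu_i\cdot t_j<0$ for some $i\in I\setminus I_0$.

*Step 3: Decomposition of the test function.* For $i\in I\setminus I_0$ we have $-\nu_i\cdot W'=s_i(U)+O(1)$. This function is bounded from below, and its mean tends to infinity. The mean of one sufficiently late $W'$ is therefore a vector in $L_{I_0}$ whose product with each of these $\nu_i$ is negative. A large multiple of it is a fixed vector $t_*\in\mathcal T$ such that $W''=W'+t_*$ has values in $\mathcal T$ along the whole sequence.

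For $i\in I\setminus I_0$ and large $j$, set
$$A_i=\|\nu_i\cdot W''\|_\infty,\qquad\omega=\min_{i\in I\setminus I_0}\frac{|\nu_i\cdot W''|}{A_i},\qquad B_j=\min\{A_i:\ i\in I\setminus I_0,\ \nu_i\cdot t_j<0\}.$$
If $I=I_0$, there is no large $j$, and we take $t_*=0$ and $\omega=1$. We have $B_j\to\infty$ and $B_j\lesssim e$. Moreover, $\omega$ converges uniformly to a minimum $\omega^\infty$ of nonzero nonnegative polynomials. Thus $\omega^\infty>0$ almost everywhere.

Whenever $\nu_i\cdot t_j<0$ with $i\in I\setminus I_0$ and $j$ large, we have $\omega B_j\le|\nu_i\cdot W''|$. For a small fixed $\delta>0$, the function
$$W''-\delta\,\omega\sum_{j\text{ large}}B_jt_j$$
therefore still has values in $\mathcal T$. By Carathéodory's theorem, it is pointwise a nonnegative combination of linearly independent generators, which we may select measurably. This gives $W''=\sum_jc_jt_j$ with $0\le c_j\lesssim e$ and
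$$\delta\,\omega B_j\le c_j\lesssim B_j\qquad\text{for large }j.$$
The upper bound holds because $c_j|\nu_i\cdot t_j|\le|\nu_i\cdot W''|$ for all $i\in I\setminus I_0$.

*Step 4: Conclusion.* Write $t_*=\sum_jc_j^*t_j$ with fixed coefficients. Then
$$\int_T\mu\cdot W'=\sum_j\int_T\mu_j\,(c_j-c_j^*).$$
The terms with bounded $\mu_j$ are $O(e)$. For large $j$,
$$\frac1{\|\mu_j\|_\infty B_j}\int_T\mu_j(c_j-c_j^*)=\int_T\mu_j^\infty\frac{c_j}{B_j}+o(1)\le\delta\int_T\mu_j^\infty\omega^\infty+o(1),$$
which is eventually negative. So (4.2) gives $e^2\lesssim e$, contradicting $e\to\infty$. □

**The projection on a mesh.** Continuous controls require one more fact. Its proof uses sign-compatible decompositions, as in the proximity theorems of [8].

**Lemma 4.3 (Almost active constraints).** *Let $v\in\mathcal C$ and $I\subset J$, with $s_i(v)\le\varepsilon$ for all $i\in I$. If $\mu$ is a nonnegative combination of the $\nu_i$, $i\in I$, then $|\pi(v+\mu)-v|\lesssim\varepsilon$.*

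*Proof.* Let $w=\pi(v+\mu)-v$. Consider the cone of all $t$ such that each $\nu_i\cdot t$, $i\in J$, vanishes or has the sign of $\nu_i\cdot w$. There are finitely many such cones, and we fix generators for each. Write $w=\sum_jc_jt_j$ with $c_j\ge0$.

Let $w''$ collect the terms with $\nu_i\cdot t_j>0$ for some $i\in I$, and put $w'=w-w''$. These terms satisfy $c_j\,\nu_i\cdot t_j\le\nu_i\cdot w\le s_i(v)$, so $|w''|\lesssim\varepsilon$. Furthermore $\mu\cdot w'\le0$, and $v+w''\in\mathcal C$ by sign compatibility. Testing the projection with $v+w''$ gives $w\cdot w'\le\mu\cdot w'\le0$. Hence $|w|\le|w''|$. □

**Proposition 4.4 (Discrete projections).** *Let $\mathcal G\le\mathcal G'$, $P\in\mathbb Y(\mathcal G)$ and $V\in\mathbb U^{\rm ad}(\mathcal G)$. Let $\Gamma_{\mathcal R}$ be the union of all $T\in\mathcal G^\Gamma$ contained in elements of $\mathcal R(\mathcal G,\mathcal G')$. Then*
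$$\|\Pi_{\mathcal G}P-V\|_{\mathbb U}\lesssim\|\Pi P-V\|_{\mathbb U}, \tag{4.4}$$
$$\|\Pi_{\mathcal G'}P-\Pi_{\mathcal G}P\|_{\mathbb U}\lesssim\|\Pi P-\Pi_{\mathcal G}P\|_{L^2(\Gamma_{\mathcal R})}. \tag{4.5}$$

*Proof.* Put $g=-P/\alpha$.

*Discontinuous controls.* Estimate (4.4) follows by summing Proposition 4.2 over $\mathcal G^\Gamma$. The two projections in (4.5) agree on unrefined simplices. On the new simplices we apply Proposition 4.2 with $V=\Pi_{\mathcal G}P$.

*Continuous controls.* For a vertex $z$ of $\mathcal G^\Gamma$, let $\phi_z$ be the hat function and $\omega_z$ its support. Set
$$m_z=\int_\Gamma\phi_z,\qquad\lambda_z=\frac1{m_z}\int_\Gamma(g-V)\phi_z,\qquad V'(z)=\pi\big(V(z)+\lambda_z\big).$$
This defines $V'\in\mathbb U^{\rm ad}(\mathcal G)$. For $U=\Pi_{\mathcal G}P$, the variational inequalities at the vertices give
$$\langle g-V,U-V'\rangle\le\sum_zm_z\,(V'-V)(z)\cdot(U-V')(z)\lesssim\|V'-V\|_{\mathbb U}\|U-V'\|_{\mathbb U}.$$
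Adding $\langle g-U,V'-U\rangle\le0$, we find $\|U-V'\|_{\mathbb U}\lesssim\|V'-V\|_{\mathbb U}$. Hence
$$\|U-V\|_{\mathbb U}^2\lesssim\sum_zm_z|V'(z)-V(z)|^2. \tag{4.6}$$

Fix $z$ and let $\varepsilon=\max_{T\ni z}\operatorname{av}_T|\pi g-V|$. For $T\ni z$ let $U_T=\pi_Tg$, with $k=1$. Proposition 4.2 gives $|U_T-V|\lesssim\varepsilon$ on $T$. By (3.3), the vector $\int_T(g-U_T)\phi_z$ is normal to $\mathcal C$ at $U_T(z)$. Up to an error $O(\varepsilon)$, the vector $\lambda_z$ is thus a nonnegative combination of normals $\nu_i$ with $s_i(V(z))\lesssim\varepsilon$. Lemma 4.3 and shape regularity imply
$$m_z|V'(z)-V(z)|^2\lesssim m_z\varepsilon^2\lesssim\|\pi g-V\|^2_{L^2(\omega_z)}. \tag{4.7}$$
Together with (4.6), this proves (4.4).

For (4.5), use (4.6) and (4.7) on $\mathcal G'$ with $V=\Pi_{\mathcal G}P$. If all simplices around a vertex $z$ are unrefined, then $V'(z)=V(z)$ by the variational inequality on $\mathcal G$. For all other vertices we have $\omega_z\subset\Gamma_{\mathcal R}$. □

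*Proof of Theorem 2.1.* For $P\in\mathbb Y(\mathcal G)$ and $V\in\mathbb U^{\rm ad}(\mathcal G)$, estimate (4.4) and the Lipschitz continuity of both projections give
$$\|\Pi\hat p-\Pi_{\mathcal G}\hat p\|_{\mathbb U}\lesssim\|\hat u-V\|_{\mathbb U}+\|\hat p-P\|_{\mathbb U}.$$
Insert this into (3.1). □

**Optimality of the adaptive method.** We now suppose Assumption 2.2.

**Lemma 4.5 (Discrete reliability).** *For $\mathcal G\le\mathcal G'$ and $\mathcal R=\mathcal R(\mathcal G,\mathcal G')$ we have $\|\hat w_{\mathcal G'}-\hat w_{\mathcal G}\|_{\mathbb W}\lesssim\mathcal E(\mathcal G;\mathcal R)$. Moreover,*
$$\mathcal E(\mathcal G')\lesssim\mathcal E(\mathcal G)\lesssim\mathcal E(\mathcal G')+\mathcal E(\mathcal G;\mathcal R). \tag{4.8}$$

*Proof.* Apply Proposition 3.1 on $\mathcal G'$ to $w=\hat w_{\mathcal G}$. The first residual is bounded by (4.5), and the other two by Assumption 2.2(3). This proves the first claim.

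Assumption 2.2(1)–(2) and the Lipschitz continuity of $\Pi$ give
$$\mathcal E(\mathcal G')\lesssim\mathcal E(\mathcal G)+\|\hat w_{\mathcal G'}-\hat w_{\mathcal G}\|_{\mathbb W},\qquad\mathcal E(\mathcal G;\mathcal G\cap\mathcal G')\lesssim\mathcal E(\mathcal G')+\|\hat w_{\mathcal G'}-\hat w_{\mathcal G}\|_{\mathbb W}.$$
Since $\mathcal G\setminus\mathcal G'\subset\mathcal R$, estimate (4.8) follows. □

We compare meshes through their overlay, as in [25], and use two properties of bisection [2, 26, 7]. The overlay of two meshes in $\mathbb G$ belongs to $\mathbb G$, and
$$\#\mathcal G_\ell-\#\mathcal G_0\lesssim\sum_{j<\ell}\#\mathcal M_j.$$

*Proof of Theorem 2.3.* Proposition 3.1, Assumption 2.2(4) and Theorem 2.1 show that $\operatorname{err}\lesssim\mathcal E\lesssim\operatorname{best}+\operatorname{osc}$ on every mesh. It remains to prove $\mathcal E(\mathcal G_\ell)\lesssim\mathcal E(\mathcal G)$. We may assume $\ell\ge1$.

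Let $\mathcal A$ be the set of the $\#\mathcal G-\#\mathcal G_0$ simplices that are bisected on the way from $\mathcal G_0$ to $\mathcal G$. Let $\mathcal S$ consist of all simplices that touch a member of $\mathcal A$ within some mesh of $\mathbb G$ containing both. Touching elements have comparable size, and simplices of one generation do not overlap. Hence $\#\mathcal S\lesssim\#\mathcal A$.

The overlay $\mathcal G'$ of $\mathcal G_j$ and $\mathcal G$ satisfies $\mathcal R(\mathcal G_j,\mathcal G')\subset\mathcal S$. By (4.8), there is a constant $C_1$ with
$$\mathcal E(\mathcal G_j)\le C_1\big(\mathcal E(\mathcal G)+\mathcal E(\mathcal G_j;\mathcal G_j\cap\mathcal S)\big).$$

Suppose that $\mathcal E(\mathcal G_j)>2C_1\mathcal E(\mathcal G)$ for all $j<\ell$. Then $\mathcal E(\mathcal G_j)\le2C_1\mathcal E(\mathcal G_j;\mathcal G_j\cap\mathcal S)$. Denote the quotient in (2.3) by $\kappa_j(E)\le1$. For every simplex we have $\sum_j\kappa_j(E)\le2$, since it is bisected as soon as this sum reaches $\theta$. Every simplex is marked at most once. Therefore
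$$\theta\sum_{j<\ell}\#\mathcal M_j\le\sum_{j<\ell}\sum_{E\in\mathcal G_j}\kappa_j(E)\le4C_1^2\sum_{j<\ell}\sum_{E\in\mathcal G_j\cap\mathcal S}\kappa_j(E)\le8C_1^2\,\#\mathcal S.$$
This gives $\#\mathcal G_\ell-\#\mathcal G_0\le C_2(\#\mathcal G-\#\mathcal G_0)$, which is impossible if $c<1/C_2$. So $\mathcal E(\mathcal G_j)\le2C_1\mathcal E(\mathcal G)$ for some $j<\ell$, and (4.8) gives $\mathcal E(\mathcal G_\ell)\lesssim\mathcal E(\mathcal G_j)$. □

## 5. Geometry 2: Curvature Causes Locking

A small example shows the mechanism. Let $\mathcal C$ be the unit disc, $T=[-h,h]$, $k=1$, and $g(x)=2(\cos x,\sin x)$. By symmetry, $\pi_Tg=(\sqrt{1-s^2h^2},\,sx)$ for some slope $s$. The mean squared distance from such a function to $g$ is
$$\text{const}+\tfrac43h^2(s^2-s)+O(h^4).$$
The optimal slope thus tends to $1/2$, while $\pi g$ has slope $1$. A short chord stays closer to the circle, and this gain outweighs the tangential error.

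**Local estimates.** From now on, constants may depend on $\mathcal C$ and $g$. Near a smooth boundary point we choose Cartesian coordinates $z=(z',z_m)$, with unit vectors $\mathbf e_i$, in which $\mathcal C$ is given by
$$\Phi(z):=z_m+F(z')\le0.$$
Here $F$ is smooth and convex, with $F(0)=0$ and $\nabla F(0)=0$.

Let $u$ be a smooth map from a neighborhood of $x_*\in\mathbb R^n$ into $\partial\mathcal C$, with $u(x_*)=0$. Put
$$\nu=\nabla\Phi(u),\qquad g=u+\lambda\nu,$$
where $\lambda$ is smooth and positive. Then $\pi g=u$.

We consider shape regular simplices $T$ of small diameter $h$ near $x_*$, and write $U=\pi_Tg$ and $e=\|u-U\|_\infty$. Convexity gives $\nu\cdot(u-U)\ge0$. Taylor expansion and equivalence of norms give
$$e^2\lesssim\operatorname{av}_T|u-U|^2+h^{2k+2}. \tag{5.1}$$
In the next lemma it is essential that $V$ need not be admissible.

**Lemma 5.1 (Linearized comparison).** *For every $V\in\mathbb P_k^m$,*
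$$\operatorname{av}_T|u-U|^2+\operatorname{av}_T\,\nu\cdot(u-U)\lesssim\|\nu\cdot(u-V)\|_\infty+e\,\|u-V\|_\infty, \tag{5.2}$$
$$\operatorname{av}_T|u-U|^2\lesssim\|\nu\cdot(U-V)\|_\infty+e\,\|u-V\|_\infty. \tag{5.3}$$

*Proof.* Comparing $U$ with an admissible constant $u(x_0)$, $x_0\in T$, gives $\operatorname{av}_T|u-U|^2\lesssim h$. By (5.1), the values of $U$ lie in the coordinate patch.

Let $\delta\ge0$ be an upper bound for $\nabla\Phi(U)\cdot(V-U)$ on the contact set $\{x\in T:\Phi(U(x))=0\}$, and let $\delta'>\delta$. Since $\partial_m\Phi=1$ and $T$ is compact, we have $U+s(V-U-\delta'\mathbf e_m)\in K_T$ for small $s>0$. We insert this function into (3.3) and let $\delta'\to\delta$, which gives
$$\operatorname{av}_T|u-U|^2+\operatorname{av}_T\,\lambda\nu\cdot(V-U)\le e\,\|u-V\|_\infty+C\delta. \tag{5.4}$$

At contact points, convexity of $\Phi$ gives $\nabla\Phi(U)\cdot(u-U)\le0$. Hence
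$$\nabla\Phi(U)\cdot(V-U)\le\nabla\Phi(U)\cdot(V-u)\le|\nu\cdot(V-u)|+Ce|V-u|.$$
With the resulting $\delta$, (5.4) implies (5.2).

Monotonicity of $\nabla\Phi$ gives
$$\nabla\Phi(U)\cdot(V-U)\le\nu\cdot(V-U)+(\nabla\Phi(U)-\nu)\cdot(V-u).$$
With this second choice of $\delta$, (5.4) implies (5.3). □

**Definition 5.2.** Let $1\le r\le k<M\le2r$. We say that $u$ has *type $(r,M)$* at $x_*$ if the following two conditions hold.

**(T1)** For each $x_0$ near $x_*$ there is $V_0\in\mathbb P_k^m$ such that, uniformly for $x_0$ and $x$ near $x_*$,
$$|u-V_0|\lesssim|x-x_0|^r,\qquad|\nu\cdot(u-V_0)|\lesssim|x-x_0|^{M+1}.$$

**(T2)** There are a unit vector $\xi\in\mathbb R^n$ and a subspace $H\subset\mathbb R^m$ containing all values of $\nu$, with the following property. Let $u_H$ be the orthogonal projection of $u$ onto $H$. Along the line $x_*+t\xi$, the only pair $(s,W)\in\mathbb R\times\mathbb P_k(\mathbb R;H)$ with
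$$su_H-W=O(t^{r+1}),\qquad\nu\cdot(su_H-W)=O(t^{M+1})$$
is $(0,0)$.

In words, a normal error of order $M+1$ can be achieved, but only at the price of a tangential error of order $r$.

**Proposition 5.3 (Lower bound).** *Let $u$ have type $(r,M)$ at $x_*$. Then*
$$\operatorname{av}_T|u-\pi_Tg|^2\gtrsim h^{2r}$$
*for all sufficiently small shape regular $T$ in a neighborhood of $x_*$. On no open subset of this neighborhood does $u$ belong to $\mathbb P_k^m$.*

*Proof.* Along the line $x_0+t\xi$, collect the Taylor coefficients at $t=0$ of $su_H-W$ up to order $r$, and those of $\nu\cdot(su_H-W)$ up to order $M$. This defines a linear map $\mathcal L_{x_0}(s,W)$. It depends continuously on $x_0$, and it is injective for $x_0=x_*$ by (T2). Near $x_*$ we therefore have
$$1+|W|\lesssim|\mathcal L_{x_0}(1,W)|, \tag{5.5}$$
where $|W|$ is the norm of the coefficient vector. This proves the last assertion.

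Suppose that $e\le\kappa h^r$. By (5.2), (T1) and $M\le2r$, the nonnegative function $D=\nu\cdot(u-U)$ satisfies
$$\operatorname{av}_TD\lesssim(\kappa+h)h^M.$$
The simplex $T$ contains a cube of side $\simeq h$ with an edge parallel to $\xi$. By Fubini's theorem, the same bound holds for the mean of $D$ over some segment $\{x_0+t\xi:|t|\le ch\}\subset T$.

Put $W(t)=U_H(x_0+t\xi)$. We apply inverse estimates on this segment to the Taylor polynomial of degree $k$ of $u_H-W$. For $j\le r$, its $j$-th coefficient is
$$\lesssim h^{-j}(e+h^{k+1})\lesssim\kappa+h.$$
In the same way, for $j\le M$, the $j$-th Taylor coefficient of $D$ is
$$\lesssim h^{-j}\big((\kappa+h)h^M+(1+|W|)h^{M+1}\big).$$
Now (5.5) gives $1+|W|\lesssim\kappa+h(1+|W|)$, which is false for small $\kappa$ and $h$. Hence $e\gtrsim h^r$, and (5.1) completes the proof. □

**Corollary 5.4 (Arbitrary meshes).** *Suppose that $-\hat p/\alpha=g$ near an interior point $x_*$ of a flat part of $\Gamma$, and that $u$ has type $(r,M)$ at $x_*$. Then*
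$$\|\hat u-\hat U_{\mathcal G}\|_{\mathbb U}+\|\hat p-\hat P_{\mathcal G}\|_{\mathbb U}\gtrsim(\#\mathcal G^\Gamma)^{-r/n}\qquad\forall\mathcal G\in\mathbb G.$$

*Proof.* Fix a small ball $B\subset\Gamma$ around $x_*$. Every $T\in\mathcal G^\Gamma$ with $|T\cap B|>0$ satisfies
$$\|\Pi\hat p-\Pi_{\mathcal G}\hat p\|^2_{L^2(T)}\gtrsim|T|^{1+2r/n}.$$
For small $T$ this is Proposition 5.3. Only finitely many other simplices occur in the whole family $\mathbb G$, and for each of them the left-hand side is positive by the last assertion of that proposition. The simplices in question cover $B$. Jensen's inequality and (3.2) give the claim. □

**Linear controls.** For $k=1$, the type can be read off from the curvature.

*Proof of Theorem 2.4.* The projection $\pi$ is smooth near $-\hat p(x_*)/\alpha$. So $g=-\hat p/\alpha$ has the above form near $x_*$, with $u=\hat u$. We show that $u$ has type $(1,2)$.

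Differentiating $\Phi(u)=0$ twice in a direction $\zeta$ gives
$$\nu\cdot\partial_\zeta u=0,\qquad\nu\cdot\partial_\zeta^2u=-\partial_\zeta\nu\cdot\partial_\zeta u=-D^2\Phi(u)[\partial_\zeta u,\partial_\zeta u]. \tag{5.6}$$
Take $V_0(x)=u(x_0)+\frac12Du(x_0)(x-x_0)$. With $\zeta=x-x_0$, Taylor expansion at $x_0$ and (5.6) give
$$\nu\cdot(u-V_0)=\tfrac12\big(\nu\cdot\partial_\zeta u+\nu\cdot\partial^2_\zeta u+\partial_\zeta\nu\cdot\partial_\zeta u\big)(x_0)+O(|\zeta|^3)=O(|\zeta|^3).$$
This is (T1).

For (T2), take $H=\mathbb R^m$. The first condition forces $W$ to be $s$ times the linear Taylor polynomial of $u$. The second then reads $s\,\nu\cdot\partial_\xi^2u(x_*)=0$. By (5.6) and the hypothesis, $s=0$. Now apply Corollary 5.4. □

**Higher degrees.** We take $x_*=0$ and let $u$ depend on $x_1$ only. The direction $\xi$ is that of the $x_1$-axis. We write $t=x_1-(x_0)_1$ and denote by $\mathsf T_j$ the Taylor polynomial of degree $j$ at $t=0$.

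**Lemma 5.5 (Curved points).** *If $D^2F(0)\ne0$, there is a map $u$ of type $(k,k+1)$.*

*Proof.* After a rotation we have $\partial_1^2F(0)>0$. Put $u=(\varphi\,\mathbf e_1,-F(\varphi\,\mathbf e_1))$, with $\varphi(x_1)=x_1$ if $k=1$ and $\varphi(x_1)=x_1+cx_1^k$ if $k\ge2$. In the second case, the coefficient of $x_1^{k+1}$ in $F(\varphi\,\mathbf e_1)$ is $c\,\partial_1^2F(0)$ plus a constant. In both cases we can thus arrange $\nu\cdot u^{(k+1)}(0)\ne0$. This is (T2) with $H=\mathbb R^m$.

The vectors $\nu$ and $\nu'$ are linearly independent near $0$. At $x_0$ we can therefore choose a uniformly bounded vector $v$ with
$$\nu\cdot v=0,\qquad\nu'\cdot v=\frac{\nu\cdot u^{(k+1)}}{(k+1)!}.$$
Then $V_0=\mathsf T_ku+t^kv$ satisfies (T1). □

For elliptic points we set
$$r=\lfloor2k/3\rfloor+1,\qquad a=k-r\ge0,\qquad M=r+2a+1.$$
Then $k<M\le2r$. The conditions (T1) and (T2) now become problems of Hermite–Padé type.

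**Lemma 5.6 (Elliptic points).** *If $D^2F(0)$ is positive definite, there is a map $u$ of type $(r,M)$ for which*
$$\|u-\pi_Tg\|_\infty\lesssim h^r$$
*on all small shape regular $T$ near $0$.*

*Proof.* *Step 1: The map.* Let $\zeta(\tau)=(\nabla F)^{-1}(\tau\mathbf e_1)$ and $\gamma=(\zeta,-F(\zeta))$. With $\beta=\mathbf e_1\cdot D^2F(0)^{-1}\mathbf e_1>0$, we have
$$\gamma_1(\tau)=\beta\tau+O(\tau^2),\qquad\gamma_m(\tau)=-\tfrac12\beta\tau^2+O(\tau^3). \tag{5.7}$$
For $\varphi\in\mathbb P_k$ with $\varphi(0)=0$, put $u=\gamma\circ\varphi$ and $H=\operatorname{span}\{\mathbf e_1,\mathbf e_m\}$. Then $\nu=\varphi\,\mathbf e_1+\mathbf e_m$.

*Step 2: Two determinants.* Let $x_0=0$. Let $\Delta_1(\varphi)$ be the determinant of the map that sends $X\in\mathbb P_a(\mathbb R;H)$ to the first $2a+2$ Taylor coefficients of $\nu\cdot X=\varphi X_1+X_m$. It is nonzero for $\varphi=t^{a+1}$.

The pairs that satisfy the first condition in (T2) are given by $W=s\mathsf T_ru_H-t^{r+1}X$ with $X\in\mathbb P_{a-1}(\mathbb R;H)$, where $\mathbb P_{-1}=\{0\}$. The second condition says that the coefficients of $t^{r+1},\dots,t^M$ vanish in
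$$s\,\nu\cdot(u_H-\mathsf T_ru_H)+t^{r+1}(\varphi X_1+X_m). \tag{5.8}$$
These are $2a+1$ linear equations in $2a+1$ unknowns. Let $\Delta_2(\varphi)$ be their determinant.

To see that $\Delta_2\not\equiv0$, take $\varphi=\varepsilon A$ with
$$A=t^{\max\{a,1\}}+t^{2a+1}+t^r.$$
The degree of $A$ is $r$, because $2a+1\le r$. The coefficient $c_A$ of $t^M$ in $A^2$ is positive. By (5.7), the coefficient of $t^M$ in the first term of (5.8) is
$$s\big(-\tfrac12\beta c_A\varepsilon^2+O(\varepsilon^3)\big).$$
Modulo $t^{M+1}$, the second term equals $t^{r+1}(\varepsilon t^aX_1+X_m)$, which has degree less than $M$. For small $\varepsilon>0$, the equations thus force $s=0$ and then $X=0$.

Both determinants are nonzero polynomials in the coefficients of $\varphi$. We fix $\varphi$ with $\Delta_1(\varphi)\Delta_2(\varphi)\ne0$. Then (T2) holds.

*Step 3: Interpolation.* For $0\le\rho\le r$ and $x_0$ near $0$, assign to $W\in\mathbb P_{\rho+a}(\mathbb R;H)$ the data
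$$\text{the first }\rho\text{ Taylor coefficients of }W_1,\qquad\text{the first }\rho+2a+2\text{ Taylor coefficients of }\nu\cdot W. \tag{5.9}$$
Their number equals the dimension of the space. If they vanish, then $W=t^\rho X$ with $\nu\cdot X=O(t^{2a+2})$. For $x_0=0$ this implies $X=0$, since $\Delta_1\ne0$. By continuity, (5.9) is an isomorphism with uniformly bounded inverse for $x_0$ near $0$.

Take $\rho=r$, and let the $H$-component of $V_0$ have the same data as $u_H$. Let the remaining components be those of $\mathsf T_ku$. This gives (T1).

*Step 4: The upper bound.* Let $x_0$ be the center of the largest ball in $T$. From (5.1), (5.2) and (T1) we get
$$e^2+\operatorname{av}_T\,\nu\cdot(u-U)\lesssim h^{M+1}+eh^r. \tag{5.10}$$
If $k$ is not divisible by $3$, then $M+1\ge2r$, and $e\lesssim h^r$ follows.

Now let $k$ be divisible by $3$, so that $r=2a+3$ and $M+1=2r-1$. Put $\bar e=e+h^r$ and $W=(U-V_0)_H$. By (5.10) and (T1),
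$$\|W\|_\infty\lesssim\bar e\lesssim h^{r-1/2},\qquad\operatorname{av}_T|\nu\cdot W|\lesssim h^{2r-1}.$$
Write $x-x_0=(t,\tilde x)$ and expand $W=\sum_\sigma(\tilde x/h)^\sigma W^\sigma(t)$ over multi-indices $\sigma$, with $\deg W^\sigma\le k-|\sigma|$. By equivalence of norms in $\tilde x$, each $W^\sigma$ obeys the same two bounds on an interval $|t|\le ch$.

Fix $\sigma$, and put $\rho=\max\{k-|\sigma|-a,0\}$ and $L=\rho+2a+2=\rho+r-1$. The Taylor coefficients $D_j$ of $\nu\cdot W^\sigma$ satisfy
$$|D_j|\lesssim h^{-j}\big(h^{2r-1}+h^L|W^\sigma|\big),\qquad j<L.$$
The isomorphism (5.9) gives $|W^\sigma|\lesssim\bar e\,h^{1-\rho}+h^{r+1-\rho}+h|W^\sigma|$. For small $h$ we conclude that
$$|W^\sigma|\lesssim\bar e\,h^{1-\rho},\qquad|D_j|\lesssim h^{2r-1-j}.$$

Let $Z^\sigma\in\mathbb P_{\rho+a}(\mathbb R;H)$ be the polynomial whose first group of data in (5.9) vanishes and whose second group is $(D_j)_{j<L}$. If $\rho=0$, then $Z^\sigma=W^\sigma$. So $\deg Z^\sigma\le k-|\sigma|$ in all cases. We have $|Z^\sigma|\lesssim h^{r+1-\rho}$, and for $|t|\le h$ it follows that
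$$|Z^\sigma_1(t)|\lesssim h^{r+1},\qquad|\nu\cdot Z^\sigma(t)|\lesssim h^{2r-1},\qquad|\nu\cdot(W^\sigma-Z^\sigma)(t)|\lesssim h^L\big(|W^\sigma|+|Z^\sigma|\big)\lesssim\bar e\,h^r.$$
The first two bounds also control $Z^\sigma_m=\nu\cdot Z^\sigma-\varphi Z^\sigma_1$. Hence $V=V_0+\sum_\sigma(\tilde x/h)^\sigma Z^\sigma\in\mathbb P_k^m$ satisfies
$$\|u-V\|_\infty\lesssim h^r,\qquad\|\nu\cdot(U-V)\|_\infty\lesssim\bar e\,h^r.$$
Finally, (5.1) and (5.3) give $\bar e^2\lesssim\bar e\,h^r$. □

*Proof of Theorem 2.5.* We may assume $0\in\Omega$. Take $u$ from Lemma 5.5 or Lemma 5.6, respectively, and let $\lambda=1$. Replace $u(x)$ by $u(\varepsilon x)$, with $\varepsilon$ so small that the local estimates apply throughout $\bar\Omega$. In the original coordinates of $\mathbb R^m$, set
$$\hat u=u,\qquad\hat y=0,\qquad\hat p=-\alpha g.$$
This smooth triplet solves the optimality system of (2.4) with $f=-\hat u$, $y_d=\Delta\hat p-\hat p$, and $g_b$ the outer normal derivative of $\hat p$. Corollary 5.4 gives the lower bounds for $\operatorname{err}_N$.

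For the upper bounds, use uniform refinements with $h\simeq N^{-1/d}$. Let $z_0$ be an interior point of $\mathcal C$. On each element, the polynomial $(1-s)\mathsf T_ku+sz_0$ has values in $\mathcal C$ if $s=Ch^{k+1}\le1$ with $C$ large enough. Since $q\ge k+1$, we obtain $\operatorname{best}_N\lesssim N^{-(k+1)/d}$. In the elliptic case, (3.1) and Lemma 5.6 give $\operatorname{err}_N\lesssim N^{-r/d}$. □

*Proof of Corollary 2.6.* Theorem 2.1 gives (1)⇒(2), and (2)⇒(3) is obvious. If (3) holds, then $\mathcal C$ has no curved point, by Theorem 2.5.

The semialgebraic set $\partial\mathcal C$ is a finite union of connected smooth submanifolds [4, Proposition 2.9.10]. Since $\partial\mathcal C$ is a Lipschitz hypersurface, those of dimension $m-1$ are open in it, and their union is dense. Their second fundamental forms vanish, so each lies in a supporting hyperplane of $\mathcal C$. These finitely many hyperplanes cover $\partial\mathcal C$.

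Let $\mathcal C'\supset\mathcal C$ be the intersection of the corresponding half-spaces. The interior of $\mathcal C'$ is connected, meets $\mathcal C$, and does not meet $\partial\mathcal C$. Hence $\mathcal C'=\mathcal C$. □

## 6. Applications

**6.1. Diffusion-reaction problems.** For (2.4) and $w=(u,Y,P)$, the residual indicators are
$$\begin{aligned}\eta_{\mathcal G}(w;E)^2={}&h_E^2\|f+u+\Delta Y-Y\|_{L^2(E)}^2+h_E\|[\![\nabla Y]\!]\|^2_{L^2(\partial E)}\\&+h_E^2\|Y-y_d+\Delta P-P\|_{L^2(E)}^2+h_E\|[\![\nabla P]\!]-g_b\|^2_{L^2(\partial E)}.\end{aligned}$$
Here $h_E=|E|^{1/d}$ and $g_b$ is extended by zero. The bracket denotes the jump of the normal derivative on interior faces and the normal derivative on boundary faces. For Neumann boundary control, $u$ moves from the element residual to the face residual on $\Gamma$.

Assumption 2.2(1) follows from inverse estimates. Property (2) holds because $h_E$ decreases under refinement and coarse functions have no jumps inside coarse elements. For (3), test the residual with $v-I_{\mathcal G}v$, where $v\in\mathbb Y(\mathcal G')$ and $I_{\mathcal G}$ is the Scott–Zhang operator [24]. This function vanishes outside $\mathcal R(\mathcal G,\mathcal G')$; compare [25, 7]. Property (4) is the classical two-sided bound [27]. Since $\hat U_{\mathcal G}$ is piecewise polynomial, only the oscillations of $f$, $y_d$ and $g_b$ appear.

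Theorems 2.1 and 2.3 therefore apply to distributed and boundary control. They cover box constraints, one-sided bounds, and coupled constraints such as $u_i\ge0$, $\sum_iu_i\le1$.

**6.2. The Stokes problem.** Consider distributed control of the Stokes equations with velocity tracking. Use Taylor–Hood elements on a family $\mathbb G$ where they are uniformly inf-sup stable. The standard residual estimator [27] satisfies Assumption 2.2 by the same arguments. In (3) one uses the inf-sup condition on $\mathcal G'$ and an $L^2$-stable local projection for the pressure; see also [13, Section 6].

If the force is bounded componentwise, the discretization is quasi-optimal and the adaptive method is instance optimal up to data oscillation. If its Euclidean norm is bounded instead, Theorem 2.4 applies. Discontinuous linear controls are then at most first order accurate as soon as there is one interior point where the adjoint velocity is smooth, the bound is strictly active, and $\nabla\hat u\ne0$.

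**6.3. Avoiding locking.** Proposition 3.1 remains true with $\Pi$ in place of $\Pi_{\mathcal G}$. So the variational discretization is quasi-optimal for every convex $\mathcal C$, as is known from [16]. Let $u_{\mathcal G}$ be its control, and let $\tilde U_{\mathcal G}$ be the projection of $u_{\mathcal G}$ onto $\mathbb U^{\rm ad}(\mathcal G)$. Then
$$\|\hat u-\tilde U_{\mathcal G}\|_{\mathbb U}\le\operatorname{dist}(\hat u,\mathbb U^{\rm ad}(\mathcal G))+\|\hat u-u_{\mathcal G}\|_{\mathbb U}\lesssim\operatorname{best}(\mathcal G).$$
For curved $\mathcal C$, a near-best admissible piecewise polynomial control can thus be obtained by optimizing first and projecting afterwards. Theorem 2.5 shows that optimizing directly over the same discrete set can lose a third of the order.
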